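# Fluctuations of the quasi-clique number in inhomogeneous random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a graph $G$ and a constant $\gamma\in(0,1)$, the quasi-clique number $\omega^{(\gamma)}(G)$ is the largest order of a subgraph with edge density at least $\gamma$. It is known to be concentrated in a dense inhomogeneous random graph whose kernel is continuous, is maximal on the diagonal, and stays below $\gamma$ (Bogerd, 2020). We determine how much concentration survives without these assumptions. The ratio of $\omega^{(\gamma)}(G)$ to its median tends to one for every kernel if and only if $\gamma\notin\{\frac12,\frac23,\frac34,\dots\}$. For such $\gamma$, the fluctuations on $n$ vertices are $O(n^{3/4})$ for each kernel, and no bound $o(n^{3/4})$ holds for all kernels, or even for all continuous ones. At the exceptional densities, no bound $o(n)$ holds for all kernels. The lower bounds hold along subsequences of $n$, for kernels that exceed $\gamma$ somewhere.

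## 1 Introduction

Consider a simple graph $G=(V,E)$, and write $e(S)$ for the number of edges inside a set $S\subseteq V$. This set is a *clique* when $e(S)=\binom{|S|}{2}$, and a *$\gamma$-quasi-clique* when $e(S)\ge\gamma\binom{|S|}{2}$. Quasi-cliques model communities in which some connections are absent [1]. Finding a largest one is computationally hard [15], which is one reason to study their size in random graphs.

The clique number of a dense Erdős–Rényi graph is concentrated on two values [7, 13], and similar results hold for rank-1 random graphs [6]. In a general inhomogeneous random graph it can grow polynomially [14] or very irregularly [8]. Nevertheless, Doležal, Hladký and Máthé [8, Theorem 2.2] proved that it is asymptotic to its mean for *every* kernel.

Less is known about quasi-cliques. Balister, Bollobás, Sahasrabudhe and Veremyev [2] proved two-point concentration in Erdős–Rényi graphs with edge probability $p<\gamma$. Bogerd [5] considered continuous kernels whose maximum $p_{\max}$ is attained on the diagonal and is smaller than $\gamma$. He showed that the largest quasi-clique then has $(2+o(1))\log(n)/D(\gamma,p_{\max})$ vertices, where $D$ is the Bernoulli Kullback–Leibler divergence; see also [4]. In the other direction, Balogh and Zhukovskii [3] found fluctuations of order $\sqrt{n/\log n}$ for the largest induced subgraph of an Erdős–Rényi graph whose edge count equals its rounded expectation.

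This paper asks how far the concentration in [5] extends, and in particular whether it holds for every kernel, as it does for cliques. The answer depends on the arithmetic of $\gamma$: there are counterexamples exactly when $1/(1-\gamma)$ is an integer. We also determine the worst-case fluctuation exponent for each $\gamma\in(0,1)$. These densities are special because Turán graphs have unusually small positive discrepancy, a phenomenon studied for deterministic graphs in [12, 16, 18, 19].

## 2 Model and results

A *kernel* is a symmetric measurable function $\kappa:[0,1]^2\to[0,1]$ that does not depend on $n$. The graph $G\sim\mathbb G(n,\kappa)$ has vertex set $V=[n]$ and independent weights $W_v\sim\mathrm{Unif}(0,1)$. Given the weights, the pairs $uv$ are edges independently, with probabilities $p_{uv}=\kappa(W_u,W_v)$. We allow the values $0$ and $1$, but the kernels in Theorems 2 and 3 avoid them, as required in [5].

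Let $X_n=\omega^{(\gamma)}(G)$ be the size of a largest $\gamma$-quasi-clique, and let $m_n$ be its smallest median. We call $\gamma$ a *Turán density* if $\gamma=1-1/r$ for an integer $r\ge2$. Our first result gives upper bounds on the fluctuations.

**Theorem 1.** *Let $\gamma\in(0,1)$ and let $\kappa$ be a kernel.*

*(a) If $\gamma$ is not a Turán density, then $X_n/m_n\to1$ in probability.*

*(b) If $\gamma$ is not a Turán density, or if $\sup\kappa<1$, then for every $\varepsilon>0$ there is $C=C(\gamma,\kappa,\varepsilon)$ such that*
$$\mathbb P\big(|X_n-m_n|>Cn^{3/4}\big)\le\varepsilon\qquad\text{for all }n.$$

The exponent $3/4$ is optimal. This remains true if we keep every assumption of [5] except $p_{\max}<\gamma$, and violate that one by an arbitrarily small amount.

**Theorem 2.** *Let $\gamma\in(0,1)$, $\theta>0$ and $0\le w_n=o(n^{3/4})$. There is a continuous kernel with values in $(0,1)$ that attains its maximum on the diagonal, satisfies $|\kappa-\gamma|\le\theta$, and has*
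$$\liminf_{n\to\infty}\ \sup_{x\in\mathbb R}\ \mathbb P\big(|X_n-x|\le w_n\big)=0 .$$

At a Turán density, both conclusions of Theorem 1 can fail for the same kernel.

**Theorem 3.** *For each Turán density $\gamma$ there is $c>0$ with the following property. Given $0\le w_n=o(n)$, there are a kernel with values in $(0,1)$ and numbers $x_n$ such that, for infinitely many $n$,*
$$\mathbb P(X_n\le x_n)\ge\tfrac13\qquad\text{and}\qquad\mathbb P\big(X_n\ge(1+c)x_n+w_n\big)\ge\tfrac13 .$$

To summarize, let $\chi(\gamma)$ be the infimum of all $a$ such that $(X_n-m_n)/n^a\to0$ in probability for every kernel. Then
$$\chi(\gamma)=\begin{cases}1&\text{if }\gamma\in\{\frac12,\frac23,\frac34,\dots\},\\ 3/4&\text{for every other }\gamma\in(0,1),\\ 1/2&\text{if }\gamma=1.\end{cases}$$
The last line is elementary and is included for comparison. It follows from the bounded differences inequality and the example $\kappa=\mathbf 1_{[0,1/2]^2}$.

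Theorem 1 needs no regularity of the kernel. For instance, it covers rank-1 graphs with arbitrary weights in $[0,1]$, and stochastic block models whose largest probability lies between two different blocks. It does not identify $m_n$. Our examples have $\sup\kappa>\gamma$, so they do not bear on the two-point concentration suggested in [5] for $\gamma>p_{\max}$.

The exponent $3/4$ has a simple explanation. In the example for Theorem 2, enlarging a quasi-clique costs order $\sqrt n$ surplus edges per vertex. There is also a class of about $\sqrt n$ vertices, each supplying order $n$ surplus edges. The size of this class fluctuates by $n^{1/4}$, which pays for $n^{1/4}\cdot n/\sqrt n=n^{3/4}$ vertices.

The rest of the paper contains the proofs. The upper bounds use Talagrand's inequality [17], together with variants of the observation in [10] that a set of maximal discrepancy has large minimum degree. Our kernels are built one scale at a time, as in [8, Proposition 2.1]. Deleting vertices of extreme degree is used in [3]. Deducing non-concentration by comparing nearby models follows Heckel [11].

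*Notation and standard facts.* We write whp for "with probability tending to one". For $v\in S$, define the *surplus* and the *excess degree* by
$$\sigma(S)=e(S)-\gamma\binom{|S|}2,\qquad h_S(v)=\sigma(S)-\sigma(S\setminus\{v\}).$$
Thus $S$ is a quasi-clique exactly when $\sigma(S)\ge0$. For $T\subseteq S$,
$$\sum_{v\in S}h_S(v)=2\sigma(S),\qquad \sigma(S\setminus T)=\sigma(S)-\sum_{v\in T}h_S(v)+\sigma(T).\tag{1}$$
We also use three standard facts.

**(F1)** A uniform $t$-subset of a $k$-set $S$ has expected surplus $\frac{t(t-1)}{k(k-1)}\sigma(S)$. In particular, a quasi-clique contains quasi-cliques of all smaller sizes.

**(F2)** Fix a family of pairs determined by the weights. Whp, for every $S$, the number of edges from this family inside $S$ is within $\min\{|S|^{3/2}\log n,\ n^{3/2}\}$ of its mean given the weights. This follows from Hoeffding's inequality and a union bound.

**(F3)** By Pinsker's inequality, product measures satisfy $d_{\rm TV}(\prod_iP_i,\prod_iP_i')^2\le\sum_i\int(dP_i'/dP_i-1)^2\,dP_i$.

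### 2.1 Upper bounds

A single vertex can have a large effect on $X_n$. The first lemma says how much surplus makes a quasi-clique stable.

**Lemma 4.** *Let $\lambda\ge1$ and $k>\ell\ge0$. Let $\mathcal A$ be the event that some $S$ with $\ell<|S|\le k$ satisfies $\sigma(S)(|S|-\ell)\ge\lambda^2k^2$. Then*
$$\mathbb P(\mathcal A)\,\mathbb P\big(X_n<\ell-\lambda\sqrt k\big)\le e^{-\lambda^2/256}.$$

*Proof.* Generate $G$ from the independent coordinates $\xi_v=(W_v,(\zeta_{uv})_{u<v})$, where the $\zeta_{uv}$ are independent uniform variables and $uv\in E$ when $\zeta_{uv}\le p_{uv}$. Talagrand's convex distance inequality [17] states the following. Suppose that for each $\xi\in\mathcal A$ there is $\alpha\ge0$ with $\|\alpha\|_2\le1$ such that $\sum_{v:\xi_v\ne\xi'_v}\alpha_v\ge a$ for all $\xi'\in\mathcal B$. Then $\mathbb P(\mathcal A)\mathbb P(\mathcal B)\le e^{-a^2/4}$.

For $\xi\in\mathcal A$, choose $S$ maximizing $\sigma(S)(|S|-\ell)$ over $\ell<|S|\le k$. Write $\sigma=\sigma(S)$, $u=|S|-\ell$ and $h=h_S$, and let $h_+$ be the positive part of $h$. Since $\sigma\le k^2/2$ and $u\le k$, we have $u\ge2$ and $\sigma\ge\lambda^2k$. Maximality gives $(\sigma-h(v))(u-1)\le\sigma u$, so $h(v)\ge-2\sigma/u$. By (1) and $h\le k$,
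$$\sum_{v\in S}h_+(v)^2\le k\Big(2\sigma+\frac{2k\sigma}u\Big)\le\frac{4k^2\sigma}{u}\le\frac{4\sigma^2}{\lambda^2}.$$
Hence the vector
$$\alpha_v=\Big(\frac{\lambda h_+(v)}{4\sigma}+\frac1{2\sqrt k}\Big)\mathbf 1_{\{v\in S\}}$$
has norm at most one.

Given $\xi'$, let $T=\{v\in S:\xi_v\ne\xi'_v\}$, and suppose that $\sum_{v\in T}\alpha_v\le\lambda/8$. Then $\sum_{v\in T}h_+(v)\le\sigma/2$ and $|T|\le\lambda\sqrt k/4$. By (1), $\sigma(S\setminus T)\ge\sigma/2-\lambda^2k/32\ge0$. The two graphs agree on $S\setminus T$, so $X_n(\xi')\ge\ell-\lambda\sqrt k$. Talagrand's inequality with $a=\lambda/8$ finishes the proof. ∎

The next lemma creates surplus by deleting few vertices.

**Lemma 5.** *Let $S$ be a quasi-clique of size $k$, let $0<\varepsilon\le1/3$, and for $x\in[-1,1]^S$ put*
$$Q(x)=\sum_{\{u,v\}\subseteq S}(\mathbf 1_{\{uv\in E\}}-\gamma)\,x_ux_v .$$
*For every such $x$, some $S'\subseteq S$ satisfies $|S'|\ge(1-3\varepsilon)k$ and $\sigma(S')\ge\varepsilon^2Q(x)-k^2e^{-2\varepsilon^2k}$.*

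*Proof.* Both vectors $(1-\varepsilon)\mathbf 1\pm\varepsilon x$ lie in $[1-2\varepsilon,1]^S$, and the average of $Q$ over them is $(1-\varepsilon)^2\sigma(S)+\varepsilon^2Q(x)$. So one of them, say $y$, has $Q(y)\ge\varepsilon^2Q(x)$. Keep each $v$ independently with probability $y_v$. The resulting set has expected surplus $Q(y)$. By Hoeffding's inequality, it has fewer than $(1-3\varepsilon)k$ elements with probability at most $e^{-2\varepsilon^2k}$. If $\sigma^*\ge0$ is the largest surplus of a subset with at least that many elements, then $Q(y)\le\sigma^*+k^2e^{-2\varepsilon^2k}$. ∎

When $\gamma$ is not a Turán density, fix an integer $r\ge2$ and $\beta>0$ with
$$1-\frac1{r-1}+\beta\le\gamma\le1-\frac1r-\beta.\tag{2}$$

**Proof of Theorem 1(a).** Fix $\varepsilon\in(0,1/5)$ and $\lambda\ge1$, and choose an integer $b\ge8\lambda^2/(\varepsilon^3\beta^2)$. Let $S$ be a quasi-clique whose size $k$ is large in terms of these constants.

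After any $\beta k/4$ or fewer vertices are removed from $S$, the edge density is still at least $\gamma-\beta/2$. By (2) and the Erdős–Stone theorem [9], the remainder contains a complete $r$-partite graph with parts of size $b$. We can therefore cover at least $\beta k/4$ vertices of $S$ with disjoint copies of this graph. The vertex set $U$ of each copy has $\sigma(U)\ge\beta|U|^2/2\ge\beta b|U|$.

Let $x$ equal an independent random sign on each copy, and zero elsewhere. Then $\mathbb EQ(x)=\sum_U\sigma(U)\ge\beta^2bk/4$. Lemma 5 gives $S'\subseteq S$ with $|S'|\ge(1-3\varepsilon)k$ and $\sigma(S')\ge\lambda^2k/\varepsilon$. By Lemma 4 with $\ell=(1-4\varepsilon)k$, for all large $k$ and all $n$,
$$\mathbb P(X_n\ge k)\,\mathbb P\big(X_n<(1-5\varepsilon)k\big)\le e^{-\lambda^2/256}.$$
If $m_n\to\infty$, apply this with $k=m_n$ and with $k=\lfloor m_n/(1-5\varepsilon)\rfloor+1$. As $\varepsilon$ and $\lambda$ are arbitrary, the result follows.

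For the remaining case, note that $\mathbb P(X_k=k)>0$ implies $X_n\ge k$ whp, because disjoint $k$-sets are independent. So if $m_n\not\to\infty$, there is a least $k$ with $\mathbb P(X_k=k)=0$. Then $X_n=k-1$ whp by (F1). ∎

For part (b), put $\eta=\beta/10$ if $\gamma$ is not a Turán density, and $\eta=\min\{\gamma/5,\,1-\sup\kappa\}$ otherwise. Call a pair *low* if $p_{uv}<\eta$, *high* if $p_{uv}>1-\eta$, and *intermediate* otherwise. A *vacancy* is an intermediate pair that is not an edge.

**Lemma 6.** *Under the assumptions of Theorem 1(b), there is $\delta\in(0,1)$ such that whp every quasi-clique $S$ with $|S|\ge\max\{n^{3/4},m_n/2\}$ has at least one of the following properties:*

*(i) $S$ contains at least $\delta|S|^2$ vacancies;*

*(ii) some $U\subseteq S$ has $\sigma(U)\ge\delta n^2$.*

*Proof.* Write $k=|S|$. The errors in (F2) are $o(k^2)$. If $S$ has at least $\eta k^2$ intermediate pairs, it has at least $\eta^2k^2/2$ vacancies, which gives (i). Otherwise the number of high pairs in $S$ is at least
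$$\gamma\binom k2-\eta k^2-\eta k^2/2-o(k^2)\ge(\gamma-4\eta)k^2/2.$$
At a Turán density our choice of $\eta$ leaves no high pairs, so this cannot happen. We may thus assume (2). By Turán's theorem, $S$ contains $r$ vertices all of whose pairs are high.

Let $\Gamma=\{\kappa>1-\eta\}$. If the $r$-tuples with all pairs in $\Gamma$ form a null set, then almost surely there are no such vertices, and we are done. Otherwise, the Lebesgue density theorem gives $r$ disjoint intervals of equal length such that $\kappa$ has average at least $1-2\eta$ on the product of any two. Since $(1-2\eta)(1-1/r)>\gamma$, the vertices with weights in these intervals form a quasi-clique whp. Hence $m_n\ge2cn$ for some $c>0$ and all large $n$, and so $k\ge cn$.

Choose $L\ge2/(\eta c)$ and a symmetric union $\Gamma'$ of squares of the $L\times L$ grid such that $\Gamma\triangle\Gamma'$ has measure at most $\eta^2c^2/2$. Call $uv$ *exceptional* if $(W_u,W_v)\in\Gamma\triangle\Gamma'$. Whp there are at most $\eta^2c^2n^2/2\le\eta^2k^2/2$ exceptional pairs, and each grid interval contains at most $2n/L\le\eta k$ weights.

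Split $S$ into classes according to the grid, and discard the following high pairs:

- those inside a class, of which there are at most $\eta k^2/2$;
- those meeting a class of size less than $\eta k/L$, of which there are at most $\eta k^2$;
- those joining two classes between which the proportion of high pairs is below $1-\eta$.

Between two classes of the last kind, either every high pair is exceptional or more than an $\eta$-fraction of all pairs is exceptional. So the last step discards at most $\eta k^2/2$ pairs.

At least $(\gamma-8\eta)k^2/2$ high pairs remain. By Turán's theorem there are $r$ classes, each of size at least $\eta k/L$, with a proportion at least $1-\eta$ of high pairs between any two. Choose $\lceil\eta k/L\rceil$ vertices at random from each. Some outcome $U$ has at least $(1-\eta)(1-1/r)|U|^2/2$ high pairs. By (F2), $\sigma(U)\ge(\beta-2\eta)|U|^2/2-n^{3/2}$. Since $|U|\ge\eta cn/L$, this gives (ii). ∎

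Property (ii) can be fed into Lemma 5. To use property (i), we show that the vertices of an optimal set are unlikely to all have nearly the same degree.

**Lemma 7.** *Let $s\ge1$, and let $t,k$ be integers with $1\le t\le k/2$ and $k\le n$. Consider*
$$\Psi(S)=\sigma(S)-s(k-|S|)\qquad\text{for }k-t\le|S|\le k.$$
*Let $\mathcal E$ be the event that some maximizer $S$ of $\Psi$ has $|S|>k-t$, $\sigma(S)\le sk$, and at least $\delta|S|^2$ vacancies. Then $\mathbb P(\mathcal E)\le C_0\,s\,n^{3/2}/k^2$ for some $C_0=C_0(\delta,\eta)\ge1$.*

*Proof.* Let $Z$ be the maximum of $\Psi$, let $Z_v$ be its maximum over sets avoiding $v$, and put $D=24s/\delta$. Call $v$ *marginal* if $Z-Z_v\le D$ and $v$ lies in at least $\delta k/4$ vacancies inside some maximizer.

Suppose that $S$ witnesses $\mathcal E$. For $v\in S$ we have $0\le Z-Z_v\le h_S(v)+s$, and by (1) these upper bounds sum to at most $3sk$. So at most $\delta k/8$ vertices of $S$ have $Z-Z_v>D$. Since $S$ has at least $\delta k^2/4$ vacancies, at least $\delta k/4$ of its vertices lie in $\delta k/4$ or more of them. Thus $\mathcal E$ implies that at least $\delta k/8$ vertices are marginal.

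Put $\tau=16D/(\delta k)$. We claim that, for each $v$,
$$\mathbb P(v\text{ is marginal})\le2\tau\sqrt{n/\eta}.\tag{3}$$
We may assume $\tau\le1$. Condition on the weights, and form $G^+$ by filling each vacancy at $v$ independently with probability $\tau$. This changes fewer than $n$ edge probabilities from $p\ge\eta$ to $p+\tau(1-p)$. By (F3), the laws of $G$ and $G^+$ are at distance at most $\tau\sqrt{n/\eta}$.

The operation leaves $Z_v$ unchanged and cannot decrease $Z$, so it preserves the event $\mathcal U=\{Z-Z_v>D\}$. If $v$ is marginal, then $G\notin\mathcal U$, and the number of vacancies filled in the corresponding maximizer is binomial with mean at least $4D\ge96$. By Chebyshev's inequality it exceeds $D$ with probability at least $1/2$, in which case $G^+\in\mathcal U$. Therefore
$$\tfrac12\,\mathbb P(v\text{ is marginal})\le\mathbb P(G^+\in\mathcal U)-\mathbb P(G\in\mathcal U),$$
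which proves (3). Markov's inequality now gives $\mathbb P(\mathcal E)\le16n\tau\sqrt{n/\eta}/(\delta k)$, as required. ∎

**Proof of Theorem 1(b).** Fix $\varepsilon\in(0,1)$ and choose $\lambda\ge1$ with $e^{-\lambda^2/256}\le\varepsilon$. It suffices to consider large $n$. Put $t=\lceil\lambda\sqrt{C_0/\varepsilon}\,n^{3/4}\rceil$, take an integer $k$ with $\max\{m_n,10t\}\le k\le n$, and let $s=\lambda^2k^2/t^2$. Then $1\le s\le\sqrt n$, and Lemma 7 gives $\mathbb P(\mathcal E)\le\varepsilon$.

Suppose that $X_n\ge k$, that $\mathcal E$ fails, and that the conclusion of Lemma 6 holds. We claim that some $S'$ satisfies
$$k-4t\le|S'|\le k\qquad\text{and}\qquad\sigma(S')\ge st.\tag{4}$$
Let $S$ maximize $\Psi$. By (F1) the maximum is nonnegative, so $\sigma(S)\ge s(k-|S|)\ge0$. If $\sigma(S)\ge st$, take $S'=S$. Otherwise $|S|>k-t$ and $\sigma(S)\le sk$. As $\mathcal E$ fails, $S$ must have property (ii) of Lemma 6. Apply Lemma 5 with $x=\mathbf 1_U$ and with $t/|S|$ in place of $\varepsilon$. This gives $|S'|\ge|S|-3t$ and $\sigma(S')\ge\delta t^2-n^2e^{-2\sqrt n}\ge st$, proving (4).

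Since $st^2=\lambda^2k^2$, (4) implies the event $\mathcal A$ of Lemma 4 with $\ell=k-5t$. Hence $\mathbb P(\mathcal A)\ge\mathbb P(X_n\ge k)-2\varepsilon$. Using $\lambda\sqrt k\le t$, we obtain
$$\mathbb P(X_n\ge k)\,\mathbb P(X_n<k-10t)\le3\varepsilon.$$
The left side vanishes if $k<10t$ or $k>n$, so this holds for every $k\ge m_n$. Taking $k=m_n$ and $k=m_n+10t+1$ gives $\mathbb P(|X_n-m_n|>10t)\le12\varepsilon$. ∎

### 2.2 Lower bounds

**Proof of Theorem 2.** We may assume $\theta<\min\{\gamma,1-\gamma\}$.

*The kernel.* Let $a_j=\frac12+2^{-j-1}$ for $j\ge0$. For $j\ge1$ put
$$I_j=(a_j,a_{j-1}],\qquad\delta_j=\theta2^{-j-1},\qquad K_j=\frac{64}{\delta_j|I_j|},\qquad\eta_j=\frac{K_j}{\sqrt{n_j}},$$
where $n_1<n_2<\cdots$ are large integers chosen below. In particular we require $\eta_j\le1/4$.

Let $f_j$ be the continuous function that vanishes on $[0,a_j]$, is linear on the left half of $I_j$, and equals one from there on. Let $g_j:[0,1]\to[0,1]$ be continuous, equal to one on an interval $C_j$ of length $n_j^{-1/2}$, and supported in an interval of length $2n_j^{-1/2}$ inside the right half of $I_j$. Define
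$$F_j(x,y)=\delta_jf_j(x)\big(g_j(y)-\eta_j\big),\qquad F=\sum_{j\ge1}F_j,\qquad\kappa(x,y)=\gamma+F(x,y)+F(y,x).$$
Since $|F_j|\le\delta_j$, this kernel is continuous and $|\kappa-\gamma|\le\theta$.

For $z\in C_1$ we have $F(z,z)=\delta_1-\sum_j\delta_j\eta_j\ge\delta_2$. If $y\notin I_1$, then $F(x,y)\le\delta_2$. If $y\in I_1$, then $F(x,y)\le f_1(x)F(z,z)$, because $f_j\ge f_1$ for all $j$. So $\kappa$ is maximal at $(z,z)$.

Let $\kappa_j$ be the kernel built from $F_1,\dots,F_j$ alone. Fix $j$ and $n_1,\dots,n_{j-1}$, let $n=n_j\to\infty$, and take $G\sim\mathbb G(n,\kappa_j)$. We will find $c_0>0$ such that, for each fixed $\varepsilon>0$,
$$\sup_x\,\mathbb P\big(x-c_0\varepsilon n^{3/4}<\omega^{(\gamma)}(G)\le x\big)\le\varepsilon+o(1).\tag{5}$$
This suffices. Take $\varepsilon=1/j$ and $n_0=1$. Choose $n_j$ so large that $2w_{n_j}<c_0\varepsilon n_j^{3/4}$, the left side of (5) is at most $2/j$, and $\|F_j\|_1\le2^{-j}n_{j-1}^{-3}$. Then $\|\kappa-\kappa_j\|_1\le n_j^{-3}$, so $\mathbb G(n_j,\kappa)$ and $\mathbb G(n_j,\kappa_j)$ can be coupled to agree with probability at least $1-1/n_j$.

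All estimates below hold whp, and constants may depend on $j$ and $n_1,\dots,n_{j-1}$. For a function $f$, write $f(U)=\sum_{u\in U}f(W_u)$. Let $\varphi=\sum_{i\le j}\delta_i\eta_if_i$. Let $V_0$ and $V_1$ be the sets of vertices with weights in $[0,a_j]$ and in $I_j$, respectively.

*The cost of adding vertices.* Given the weights, $\sigma(U)$ has mean
$$\sum_{i\le j}\delta_i\sum_{u\in U}f_i(W_u)\sum_{v\in U\setminus\{u\}}\big(g_i(W_v)-\eta_i\big).$$
We have $g_i(V)\le3n/\sqrt{n_i}\le\eta_in/8$. So the innermost sum has absolute value at most $\eta_in$, and it is at most $-\eta_in/8$ when $|U|\ge n/3$. By (F2), every $U$ satisfies $|\sigma(U)|\le n\varphi(U)+n^{3/2}$, and every quasi-clique $S$ with $|S|\ge n/3$ satisfies
$$\varphi(S)\le8\sqrt n.\tag{6}$$

Let $S$ be a largest quasi-clique if its size is at least $n/3$, and let $S=\varnothing$ otherwise. Put $Y=S\cup V_0\cup V_1$. Then $\varphi(Y)\le(8+\delta_jK_j)\sqrt n$, so with $D=9+\delta_jK_j$,
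$$|\sigma(U)|\le Dn^{3/2}\qquad\text{for all }U\subseteq Y.\tag{7}$$

Suppose that $U\subseteq Y$, that $R=V_1\setminus U$ has at least $|I_j|n/4$ elements, and that $t\le|I_j|n/4$. A uniform $t$-subset $T$ of $R$ satisfies
$$\mathbb E\,\sigma(U\cup T)=(1-\pi)\sigma(U)+\pi\sigma(U\cup R)-(\pi-\pi')\sigma(R),$$
where $\pi=t/|R|$ and $\pi'=\binom t2/\binom{|R|}2\le\pi$. By (7), some such $T$ has
$$\sigma(U\cup T)\ge\sigma(U)-Bt\sqrt n,\qquad\text{where }B=12D/|I_j|.\tag{8}$$

*The location of the largest quasi-clique.* The graph on $V_0$ is an Erdős–Rényi graph with edge probability $\gamma$ and at least $n/2$ vertices. In particular $|\sigma(V_0)|\le n\log n$. Let
$$H=\{v\in V_0:h_{V_0}(v)\le-(2B+2)\sqrt n\}.$$
The normalized degrees of two vertices converge to independent normal variables. So Chebyshev's inequality gives $|H|\ge c_1n$ for some $c_1\in(0,1)$.

Put $t=\lfloor c_1^2n/D\rfloor$. By (F1) and (7), some $t$-set $T\subseteq H$ has $\sigma(T)\ge-(t/|H|)^2Dn^{3/2}\ge-t\sqrt n$. Then (1) gives $\sigma(V_0\setminus T)\ge2Bt\sqrt n$. Since $2t\le|I_j|n/4$, we can add $2t$ vertices by (8) and obtain a quasi-clique of size $|V_0|+t$.

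It follows that $S$ is a largest quasi-clique and that $|S\setminus V_0|\ge t$. At most $t/2$ weights lie in $(a_j,a_j+c_1^2/(4D))$, and $f_j$ is bounded away from zero to the right of this interval. Together with (6), this gives a constant $c_2>0$ with
$$c_2n\le f_j(S)\le|I_j|n/8.\tag{9}$$
As $f_j=1$ on the right half of $I_j$, the upper bound implies $|V_1\setminus S|\ge|I_j|n/4$.

*The coupling.* Let $c_0=\delta_jc_2/(2B)$ and $t'=\lceil c_0\varepsilon n^{3/4}\rceil$. By (8), there is a set $S_1$ with $S\subseteq S_1\subseteq Y$ such that
$$|S_1|=|S|+t',\qquad\sigma(S_1)\ge-\big(\tfrac12+o(1)\big)\delta_jc_2\varepsilon n^{5/4}.\tag{10}$$

Now mark each vertex independently with probability $q=\varepsilon n^{-3/4}$. The marked set $M$ has size $(1+o(1))\varepsilon n^{1/4}$. Form $G'$ by giving each marked vertex a new uniform weight in $C_j$ and resampling all pairs that meet $M$. The weights of $G'$ are independent with density $1-q+q\sqrt n\,\mathbf 1_{C_j}$. By (F3), the laws of $G$ and $G'$ are at distance at most $(q^2n^{3/2})^{1/2}=\varepsilon$.

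We show that $S_1\cup M$ is a quasi-clique in $G'$. Apply (1) in $G$, with $T$ the set of vertices of positive excess degree in $S_1$. By (7), these excess degrees sum to at most $3Dn^{3/2}$. By Markov's inequality, the marked ones sum to at most $n$. Hence $\sigma(S_1\setminus M)\ge\sigma(S_1)-2n$, and this surplus is the same in both graphs.

For $z\in C_j$ and every $x$,
$$\kappa_j(x,z)-\gamma\ge\delta_jf_j(x)-\varphi(x)-\delta_j\eta_j.$$
By (9), the pairs between $M$ and $S_1\setminus M$ therefore contribute surplus in $G'$ with conditional mean at least $|M|(\delta_jc_2n-O(\sqrt n))$ and variance at most $n|M|$. Their contribution is thus at least $(1-o(1))\delta_jc_2\varepsilon n^{5/4}$, while the pairs inside $M$ contribute $O(\sqrt n)$. This outweighs the deficit in (10).

So $\omega^{(\gamma)}(G')\ge\omega^{(\gamma)}(G)+t'$ whp. Uniformly in $x$,
$$\mathbb P\big(x-t'<\omega^{(\gamma)}(G)\le x\big)\le\mathbb P\big(\omega^{(\gamma)}(G)\le x\big)-\mathbb P\big(\omega^{(\gamma)}(G')\le x\big)+o(1)\le\varepsilon+o(1).$$
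This proves (5). ∎

The last example is an almost complete $r$-partite graph. Its missing edges rule out large quasi-cliques, but a bounded number of further vertices can make up for them.

**Proof of Theorem 3.** Let $\gamma=1-1/r$ and $K=2^{15}$. By the central limit theorem, there is $J_0$ such that
$$\mathbb P\big(\mathrm{Bin}(J,\gamma)\ge\gamma J+5K\big)>\tfrac13\qquad\text{for all }J\ge J_0.\tag{11}$$
Choose an integer $L$ with $\mathbb P(\mathrm{Poisson}(L/10)\ge J_0)>1/2$, and put $c=1/(4L)$. Call a kernel $\kappa$ *subcritical* if it has values in $(0,1)$ and there is $\rho<\gamma$ such that
$$\sum_{u,v=1}^k\kappa(y_u,y_v)\le\rho k^2\qquad\text{for all }k\text{ and all }y_1,\dots,y_k\in[0,1].\tag{12}$$

*One step of the construction.* Fix a subcritical kernel $\kappa'$ with constant $\rho$, and an interval $I$ of positive length. Let $n$ be large, $N=|I|n$ and $0\le\mu\le L/10$. Divide $I$ into $r$ equal intervals and remove from the first its initial segment $A_0$ of length $\mu/n$. Call the resulting intervals $A_1,\dots,A_r$. Define a symmetric kernel by
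$$\kappa^\mu=\begin{cases}\kappa'&\text{on }I^c\times I^c,\\ 1-K/N&\text{on }A_a\times A_b\text{ for distinct }a,b\ge1,\\ n^{-3}&\text{on }I\times I^c\text{ and on }A_a\times A_a\text{ for }a\ge1,\\ \rho_n:=\gamma(1-K/N)+n^{-3}/r&\text{on }A_0\times I.\end{cases}$$
For large $n$ we have $n^{-3}<\rho_n<\gamma$. By the Cauchy–Schwarz inequality, points of $I\setminus A_0$ satisfy (12) with constant $\rho_n$. So $\kappa^\mu$ is subcritical, with constant $\max\{\rho,\rho_n\}$.

Take $G\sim\mathbb G(n,\kappa^\mu)$, and let $V_I$ be the set of vertices with weights in $I$. Whp $|V_I|=(1+o(1))N$ and no pair of probability $n^{-3}$ is an edge. A *cross pair* is a pair with weights in two different intervals among $A_1,\dots,A_r$. Let $d(U)$ count the cross pairs in $U$ that are not edges.

*Upper bound for $\mu=0$.* By (12) and (F2), all $U\subseteq V\setminus V_I$ satisfy
$$\sigma(U)\le-(\gamma-\rho)|U|^2/2+|U|+|U|^{3/2}\log n\le-|U|+O(\log^4n).$$
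A set $U\subseteq V_I$ has at most $\gamma|U|^2/2$ cross pairs, so $\sigma(U)\le|U|/2-d(U)$.

We claim that whp $\sigma(U)\le-|U|$ whenever $U\subseteq V_I$ and $|U|\ge N/16$. If $U$ has at most $|U|^2/8$ cross pairs, this follows from $\gamma\ge1/2$. Otherwise, given the weights, $d(U)$ is binomial with mean at least $KN/2048=16N$. Chernoff's inequality gives $\mathbb P(d(U)\le8N)\le e^{-2N}$, and a union bound over at most $2^{2N}$ sets proves the claim.

Now let $|S|=k=\lceil N/8\rceil$. Whether or not $|S\cap V_I|\ge k/2$, these estimates give
$$\sigma(S)\le\sigma(S\cap V_I)+\sigma(S\setminus V_I)\le-k/4+O(\log^4n)<0.$$
By (F1), $X_n\le N/8$ whp.

*Lower bound for $\mu=L/10$.* The number $J$ of vertices with weights in $A_0$ converges in distribution to $\mathrm{Poisson}(L/10)$. Condition on a fixed value $J\ge J_0$. By (11) and $\rho_n\to\gamma$, whp each of $A_1,\dots,A_r$ contains the weights of $\lceil N/(4r)\rceil$ vertices having at least $\gamma J+5K$ neighbours among these $J$ vertices. Let $U$ be the union of these $r$ sets.

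Whp $d(V_I)\le KN$, because its conditional mean is at most $(\frac12+o(1))KN$. The set $U$ has exactly $\gamma|U|^2/2$ cross pairs, so $\sigma(U)\ge-KN$. Adding the $J$ vertices gives surplus at least $-KN+5KN/4-J^2>0$. Hence $\mathbb P(X_n\ge N/4)>1/2$ for all large $n$.

*Choosing $\mu$.* For $0\le i\le L$, let $b_i$ be the smallest median of $X_n$ under $\kappa^{i/10}$. We have shown that $b_0\le N/8$ and $b_L\ge N/4$. Let $i$ be the first index with $b_{i+1}-b_i\ge N/(8L)$. Then $b_i\le N/4$. For large $n$ we have $w_n\le N/(16L)$, and so $b_{i+1}\ge(1+c)b_i+w_n$.

The graphs for $\kappa^{i/10}$ and $\kappa^{(i+1)/10}$ can be coupled to agree unless a weight falls in a given interval of length $1/(10n)$. This has probability at most $1/10$. Under $\kappa^{(i+1)/10}$ we therefore have
$$\mathbb P(X_n\le b_i)\ge\tfrac25,\qquad\mathbb P\big(X_n\ge(1+c)b_i+w_n\big)\ge\tfrac12.\tag{13}$$

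*Iteration.* Start with $\kappa_0\equiv\gamma/2$ and $n_0=1$. At step $j$, choose an interval $I_j\subseteq(2^{-j},2^{1-j})$ of length $2^{-j}n_{j-1}^{-2}$. Apply the construction to $\kappa_{j-1}$ and $I_j$, with a sufficiently large $n=n_j>n_{j-1}$. This gives a subcritical kernel $\kappa_j$ satisfying (13).

The intervals $I_j$ are disjoint, so the value at each point changes at most twice. Thus $\kappa_j$ converges pointwise to a kernel $\kappa$ with values in $(0,1)$. The graphs $\mathbb G(n_j,\kappa)$ and $\mathbb G(n_j,\kappa_j)$ can be coupled to agree unless a weight lies in $\bigcup_{l>j}I_l$, which has probability at most $1/n_j$. The theorem follows from (13), with $n=n_j$ for all large $j$. ∎
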